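# Alignment Potential Is an Optimal Rule for Selecting Preferences, and Single Margins Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference pairs are often filtered by their *explicit* reward margin, their *implicit* reward margin, or the difference of the two, known as the *alignment potential*. The existing justification for the last choice is a factor-two speedup, proved for a surrogate score in a tabular model. We show that when features must be learned, the choice of score decides the exponent of the sample complexity.

Consider a reward that depends on a few unknown directions of a $d$-dimensional Gaussian embedding and has generative leap $\kappa$. After one round of selection by alignment potential, a staged form of SGD on the DPO loss learns the preferences from a pool of $\tilde O(d^{\max(\kappa,2)/2})$ pairs, discarded pairs included. For every such reward, this matches statistical query and low-degree lower bounds that hold for all reward-based selection rules.

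Single margins fall short by an arbitrarily large power of $d$. For every $j$ and every kept fraction, some reward needs only $\tilde O(d)$ pairs under alignment potential. In the same lower-bound models it needs $\tilde\Omega(d^{j/2})$ pairs when we keep the largest explicit margins, keep the smallest, filter by implicit margin, or keep everything.

## 1 Introduction

Offline alignment methods such as DPO (Rafailov et al., 2023) and SimPO (Meng et al., 2024) train on labelled pairs of responses, and training on a well-chosen subset often helps. Some authors keep pairs with a large explicit margin $M_r$, computed by a reward model (Wang et al., 2024). Others keep pairs with a small implicit margin $M_\pi$, computed by the policy (Yang et al., 2024). Huang et al. (2025) combine the two into the alignment potential

$$M_{AP}=M_r-\alpha M_\pi ,$$

which outperforms both in their experiments.

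Their theorem concerns a related score, recomputed at every step, for a policy with one parameter per response. It shows that this score at least halves the number of steps needed by uniform sampling. It does not cover $M_{AP}$ itself or compare it with either single margin. This leaves the main question open:

*Is there a selection metric that is optimal for every reward, and must it compare the two margins?*

We answer both parts affirmatively, at the level of the exponent of $d$, in the Gaussian multi-index model of feature learning. The table shows the results for rewards with $\kappa\le2$, a class that contains ReLU networks with a first layer of bounded rank (Damian et al., 2025).

| Selection rule | Pool size | Result |
|---|---|---|
| Alignment potential | $\tilde O(d)$ for every such reward | Theorem 3.1 |
| None, or any rule based on $M_\pi$ | $\tilde\Omega(d^{j/2})$ for some reward, for any $j$ | Theorem 4.1(a) |
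| Top or bottom fraction by $M_r$ | $\tilde\Omega(d^{j/2})$ for some reward, for any $j$ | Theorem 4.1(a) |
| Any randomized rule based on $M_r$ | $\tilde\Omega(d^{2})$ for some reward | Theorem 4.1(b) |

The mechanism is that selection carries information. The decision to keep a pair is a one-bit measurement of its explicit margin. A rule based on $M_r$ always measures against the same threshold. Alignment potential measures against a threshold that moves with the implicit margin, which the learner can see. We prove that the ordinary DPO gradient decodes these measurements: every moment of the reward that is useful for finding features appears in the gradient on the kept pairs.

Related work is discussed in Appendix A. The proofs are in Appendices B and C.

## 2 Preliminaries

**Responses and rewards.** We fix a prompt and identify a response with its embedding $y\sim N(0,I_d)$. The reward is $r(y)=f(Uy)$. The unknown matrix $U\in\mathbb R^{k\times d}$ has orthonormal rows and row space $\mathcal U$. The link $f$ is measurable, with $\mathbb E e^{c|r|}<\infty$ for some $c>0$. This includes all bounded and all Lipschitz links. Both $k$ and $f$ stay fixed as $d\to\infty$.

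**Generative leap.** For a subspace $V\subsetneq\mathcal U$, let $\kappa(V)$ be the least $j\ge1$ such that

$$\mathbb E[H(y)\mid r(y),\,y_V]\neq0$$

for some Hermite polynomial $H$ of degree $j$ in the coordinates of $\mathcal U\cap V^\perp$. Put

$$\kappa=\sup_V\kappa(V),\qquad m=\max(\kappa,2).$$

This is the generative leap of Damian et al. (2025), written as a condition on all subspaces as in Diakonikolas et al. (2025). We assume $\kappa<\infty$, which holds when $k$ is minimal.

**Preference data.** A pool consists of independent pairs $(y,y')$ of independent responses. The initial implicit reward is $\hat r_0(y)=\beta\,v_0\cdot y$, where $\beta>0$, $|v_0|=1$ and $|Uv_0|\to0$, as for a random initialization. Corollary 3.3 allows an informed initial model. Like the SimPO reward that Huang et al. use for scoring, $\hat r_0$ is not constant. The signed margins are

$$a=r(y)-r(y'),\qquad b=\hat r_0(y)-\hat r_0(y'),$$

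so $M_r=|a|$ and $M_\pi=|b|$.

The label $\ell\in\{0,1\}$ equals $1$ with probability $p(a)$. We allow Bradley–Terry labels, where $p=\sigma$ is the logistic function, and reward-model labels, where $p(a)=(1+\operatorname{sgn}a)/2$.

**Loss and error.** Write $\Delta F=F(y)-F(y')$. We parametrize the implicit reward $\hat r$ directly. The DPO loss of a pair is

$$-\ell\log\sigma(\Delta\hat r)-(1-\ell)\log\sigma(-\Delta\hat r).$$

Error is measured on a fresh, unselected pair:

$$\operatorname{Err}(\hat r)=\mathbb E\,|\sigma(\Delta\hat r)-p(a)|.$$

**Selection rules.** A rule gives each pair a flag $s\in\{0,1\}$ and keeps it when $s=1$. A *cutoff* is a continuous, strictly increasing function $h:[0,\infty)\to\mathbb R$ with $h(0)<0$. Its rule is

$$s=\mathbf 1\{M_r>h(M_\pi)\}.$$

The rule $M_{AP}>\tau$, with $\alpha>0$ and $\tau<0$, has the unbounded cutoff $h(t)=\alpha t+\tau$. For any prescribed kept fraction, the corresponding $\tau$ is negative once $\alpha$ is large enough.

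**Hardness.** In our lower bounds the learner receives the whole *record* $(y,y',\ell,s)$ of every pair, kept or not. We also reveal $v_0\perp\mathcal U$ and a subspace $V\subsetneq\mathcal U$. The remaining directions of $\mathcal U$ are the rows of a hidden matrix $W$. In the *null model*, $(\ell,s)$ is generated after replacing $Wy$ and $Wy'$ by independent Gaussians.

Let $n_j=d^{j/2}/\log^{2j}d$. We call the records **$j$-hard** if the following hold for some $V$ and some constant $\varepsilon_0>0$.

- *Statistical queries.* A query is a function $\phi$ of a record with $\mathbb E\phi(y,y',o)^2\le1$ for each $o\in\{0,1\}^2$. It is answered with its mean up to error $n_j^{-1/2}$, the accuracy scale of $n_j$ samples. Every algorithm with polynomially many adaptive queries has $\operatorname{Err}\ge\varepsilon_0$ with probability $1-o(1)$, for some $W$ and some valid answers.
- *Low degree.* Take $W$ uniform and at most $n_j$ records. Consider any sum of functions of at most $\log^2d$ records each. Its mean differs from its null mean by $o(1)$ null standard deviations.

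A query can apply any further filter that depends on the responses, the label and the current model. Hardness therefore also covers selection by implicit margin, even with repeated re-scoring.

## 3 Optimality of Alignment Potential

### 3.1 Training Procedure

The learner finds one direction per round by training a rank-one adapter. As in LoRA (Hu et al., 2022), one factor starts at zero and the other at random. For a vector $w$ and a polynomial $g$, the adapter is

$$\delta_wg(y)=(w\cdot y)\,g(y)-w\cdot\nabla g(y).$$

It is bilinear in $(w,g)$. Polynomials are parametrized by their coefficients in an orthonormal Hermite basis.

**Algorithm 1.** Split the pool into $k+1$ parts of $T$ pairs each. A dropped pair produces a zero update.

1. For $i=1,\dots,k$:
   - Let $\mathcal V=\operatorname{span}(v_0,\dots,v_{i-1})$. Let $\mathcal G$ be the space of polynomials of degree at most $D$ in $y_{\mathcal V}$ and at most $m-1$ in $y_{\mathcal V^\perp}$.
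   - Use the model $\hat r_0+\delta_wg$ with $w\in\mathcal V^\perp$ and $g\in\mathcal G$. Start from $g=0$, with $w$ uniform on the sphere of radius $\varsigma$.
   - Run one pass of SGD on the DPO loss over part $i$, updating $w$ and $g$ together with step size $\eta$. Set $v_i=w/|w|$.
2. Use the model $q(v_1\cdot y,\dots,v_k\cdot y)$, where $q$ is a polynomial of degree at most $D$. Starting from $q=0$, run one pass of SGD on the DPO loss over the last part, with step size $T^{-1/2}$. Return the average iterate.

The learner never sees a reward value, and the pool is scored only once.

### 3.2 Theoretical Analysis

**Theorem 3.1.** *Select pairs by $M_{AP}>\tau$ with any $\alpha>0$ and $\tau<0$, or by any other unbounded cutoff. For every link $f$ and every $\varepsilon>0$, there are constants $D,C_1,C_2$ such that Algorithm 1 with*

$$T=\lceil C_1d^{m/2}\log^2d\rceil,\qquad \eta=d^{-m/2}/\log d,\qquad \varsigma=d^{-C_2}$$

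*achieves $\mathbb E\operatorname{Err}\le\varepsilon$ for all large $d$.*

The exponent does not depend on the weight $\alpha$, whose tuning Huang et al. list as a limitation.

**Why the gradient loses nothing.** At initialization, a pair enters the negative DPO gradient with mean weight

$$G(a,b)=\mathbf 1\{|a|>h(|b|)\}\,\big(p(a)-\sigma(b)\big).$$

Averaging over the second response gives the effective label of a response with reward $u$ and coordinate $v_0\cdot y=z$. When $v_0\perp\mathcal U$, this label is

$$\psi(u,z)=\mathbb E\,G\big(u-r',\beta(z-z')\big),$$

where $r'$ has the law of $r(y)$ and $z'\sim N(0,1)$ is independent of it. The central fact is that these effective labels form a complete family of tests on the reward.

**Lemma 3.2.** *Let $h$ be an unbounded cutoff, and let $\zeta$ be a finite signed measure on $\mathbb R$ of total mass zero. If $\int\psi(u,z)\,\zeta(du)=0$ for almost every $z$, then $\zeta=0$.*

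**Informed initial models.** The initial model may already be partly aligned, or misaligned, provided it also responds to one feature that the reward ignores.

**Corollary 3.3.** *Let $\hat r_0(y)=\beta v_0\cdot y+f_0(y)$, where $Uv_0=0$. Suppose $f_0$ is bounded by a constant and does not depend on $v_0\cdot y$. After a thinning of the pool and a change of one coordinate, neither of which uses rewards, the guarantee of Theorem 3.1 holds with a constant factor more pairs.*

**No rule does better.** The exponent $m/2$ is the right one for each individual link.

**Theorem 3.4.** *Let $s$ be any randomized function of $r(y)$, $r(y')$, $\hat r_0(y)$, $\hat r_0(y')$ and $\ell$. For every link with $\kappa\ge2$, the records are $\kappa$-hard. For every link, any algorithm needs $\Omega(d)$ records to reach a sufficiently small constant error.*

The same exponent governs efficient learning from exact reward values (Damian et al., 2025). Binary labels on pairs selected by alignment potential are therefore as good, in exponent, as the rewards themselves.

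## 4 Failure of Single Margins

**Theorem 4.1.** *Each of the following holds for some bounded link with $\kappa\le2$, which alignment potential learns from $O(d\log^2d)$ pairs.*

*(a) Given $j\ge2$ and $\varrho\in(0,1)$, flag the top $\varrho$-fraction of the distribution of $M_r$. The records are $j$-hard. If there is no flag, the link may instead be taken to be a ReLU network with $O(j)$ units.*

*(b) Given any measurable $\varphi:[0,\infty)\to[0,1]$, flag each pair with probability $\varphi(M_r)$. The records are $4$-hard. The reward is uniform on $[-1,1]$ for every $\varphi$, so tuning $\varphi$ to the reward distribution does not help.*

*(c) Given any bounded cutoff, flag pairs by its rule. The records are $4$-hard.*

The learner sees all records, so part (a) covers keeping the large margins, keeping the small margins, and keeping everything. It also covers an $M_r$ filter followed by an $M_\pi$ filter. Using both margins separately is thus not enough: they have to be compared with each other.

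Theorems 3.1, 3.4 and 4.1(c) give a characterization.

**Corollary 4.2.** *A cutoff rule attains the optimal exponent for every link if and only if the cutoff is unbounded. Here optimality and failure refer to the hardness notion of Section 2.*

## 5 Discussion

**Conclusion.** When features must be learned, data selection can lower the exponent of the sample complexity by any amount. Alignment potential attains the best exponent for every reward in the model. Neither of its two components does so.

**Limitations and future work.** The embeddings are Gaussian, and the constants depend on the link in a way we do not quantify. The learner is staged, uses polynomial features and starts from a small adapter. The superlinear lower bounds hold in two standard restricted models of computation, and the rewards in Theorem 4.1 are tailored to the rule they defeat. Finally, the proof of Lemma 3.2 applies equally to the dropped pairs. Our results explain why the margins should be compared, but not why high potential should be preferred to low potential.

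## A Related Work

**Theory of data selection.** Shi et al. (2024) and Huang et al. (2025) compare samplers for tabular DPO, where there are no features to find. Han et al. (2026) treat the choice of comparisons as a sampling design problem. Viano et al. (2026) give the learner rating information directly. Sorscher et al. (2022) analyze margin-based pruning for the perceptron. We know of no earlier proof that a preference selection metric attains the optimal exponent of the dimension, or that selection by explicit margin cannot.

**Multi-index models.** For real-valued labels, the exponent $m/2$ and the scheme of conditioning on directions already found are established by Damian et al. (2025). See also Diakonikolas et al. (2025). Filtered PCA (Chen and Meka, 2020; Chen et al., 2021) keeps examples whose large labels the known directions do not explain. Its resemblance to alignment potential suggested this work. Dandi et al. (2024) and Lee et al. (2024) show that reusing data transforms the labels implicitly. In all these works the learner sees the label values, whereas ours sees only the result of one fixed selection rule.

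**Techniques.** Recovering magnitudes from random thresholds is the dithering idea of one-bit sensing (Knudson et al., 2016). Our adapter performs tensor unfolding (Montanari and Richard, 2014; Zheng and Tomioka, 2015) by an iteration in the style of Oja (1982). Ding et al. (2025) use overparametrized gradient steps for a similar purpose. Lemma C.1 follows standard arguments (Feldman et al., 2017; Diakonikolas et al., 2017; Brennan et al., 2021). The main new ingredients are Lemma 3.2 and the rewards that defeat the flags in Theorem 4.1.

## B Proofs of the Upper Bounds

Constants $c,C$ do not depend on $d$ and may change between lines.

### B.1 Proof of Lemma 3.2

Let $\nu$ be the convolution of $\zeta$ with the law of $-r'$. It has total mass zero. Define the bounded function

$$J(b)=\int G(a,b)\,\nu(da).$$

The hypothesis says that $\mathbb E J(\beta(z-z'))=0$ for almost every $z$, hence for all $z$ by continuity. Equivalently, $\int J(\beta t)e^{-t^2/2}e^{zt}\,dt=0$ for all $z$. Uniqueness of the Laplace transform gives $J=0$ almost everywhere.

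Take $b>0$ with $J(b)=J(-b)=0$, and put $t=h(b)$. Then

$$\int_{|a|>t}p\,d\nu=\sigma(b)\,\nu(|a|>t)=\sigma(-b)\,\nu(|a|>t).$$

Since $\sigma(b)\ne\sigma(-b)$, we obtain

$$\nu(|a|>t)=0,\qquad\int_{|a|>t}p\,d\nu=0. \tag{1}$$

Because $h$ is an unbounded cutoff, these values of $t$ include a dense subset of $(0,\infty)$. By right-continuity, (1) holds for every $t\ge0$.

Let $\nu_+$ and $\nu_-$ be the restrictions to $(0,\infty)$ of $\nu$ and of its reflection. Using $p(-a)=1-p(a)$, equation (1) gives

$$\nu_++\nu_-=0,\qquad p\,\nu_++(1-p)\,\nu_-=0.$$

Since $p>1/2$ on $(0,\infty)$, both measures vanish. So $\nu$ is concentrated at $0$ and has mass zero, which means $\nu=0$.

Taking Fourier transforms, $\hat\zeta(t)\,\mathbb Ee^{-itr'}=0$ for all $t$. By the exponential moment assumption the second factor is real-analytic. It equals $1$ at $t=0$, so its zeros are isolated. The continuous function $\hat\zeta$ therefore vanishes, and $\zeta=0$. ∎

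### B.2 The Mean Gradient

Call an orthonormal frame $(v_0,\dots,v_{i-1})$ *exact* if $v_0\perp\mathcal U$ and its other vectors lie in $\mathcal U$. For any orthonormal frame, define a linear map $\Gamma:\mathcal G\to\mathcal V^\perp$ by

$$w^\top\Gamma g=\mathbb E[G(a,b)\,\Delta\delta_wg].$$

Gaussian integration by parts and the degree bound on $g$ give

$$\|\delta_wg\|_2^2=|w|^2\|g\|_2^2+\|w\cdot\nabla g\|_2^2\le m|w|^2\|g\|_2^2. \tag{2}$$

If $w\perp\mathcal V+\mathcal U$, then $G(a,b)$ does not depend on $w\cdot y$ or $w\cdot y'$. Also, $\delta_wg$ has mean zero over the coordinate $w\cdot y$. Hence $w^\top\Gamma=0$. It follows that $\Gamma$ has rank at most $k$. For an exact frame, its range lies in $\mathcal U\cap\mathcal V^\perp$.

**Continuity.** Fix a bounded measurable function $F$. Let $Q,\bar Q$ be matrices with $k+1$ rows, the rows of $\bar Q$ being orthonormal. Then

$$\|F(Qy,Qy')-F(\bar Qy,\bar Qy')\|_2\to0\quad\text{as }\|Q-\bar Q\|\to0, \tag{3}$$

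uniformly in $d$. This is clear for Lipschitz $F$. In general, approximate $F$ in Gaussian $L^2$ by a bounded Lipschitz function, and use that the law of $Qy$ tends to $N(0,I_{k+1})$ in total variation.

Suppose a frame is within distance $e$ of an exact frame whose map is $\bar\Gamma$. There is an orthogonal $R$ taking the first frame to the second, with $\|R-I\|\le Ce$. Change variables from $y$ to $Ry$, and apply (2) and (3) to $G$ as a function of the coordinates $Uy$ and $v_0\cdot y$ of both responses. This gives

$$\big|w^\top\Gamma g-(Rw)^\top\bar\Gamma(g\circ R^\top)\big|\le\omega(e)\,|w|\,\|g\|_2, \tag{4}$$

where $\omega(e)\to0$ as $e\to0$, uniformly in $d$.

**Lemma B.1.** *There are $D_0$ and $\lambda_0>0$, independent of $d$, such that $\|\Gamma\|\ge2\lambda_0$ for all $D\ge D_0$ and all exact frames with $i\le k$.*

*Proof.* Fix an exact frame and put $V=\operatorname{span}(v_1,\dots,v_{i-1})\subsetneq\mathcal U$. By the definition of $\kappa$, there is a product $H$ of one-variable Hermite polynomials on $\mathcal U\cap V^\perp$, of degree between $1$ and $\kappa$, with $\mathbb E[H\mid r,y_V]\ne0$.

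Polynomials are dense in Gaussian $L^2$. So for some polynomial $q_1$ the measure

$$\zeta(A)=\mathbb E\big[q_1(y_V)H(y)\mathbf 1\{r\in A\}\big]$$

is nonzero. Its total mass is zero. By Lemma 3.2, the bounded function $z\mapsto\int\psi(u,z)\,\zeta(du)$ is nonzero in Gaussian $L^2$. It therefore correlates with some polynomial $q_0$:

$$\mathbb E\big[\psi(r,v_0\cdot y)\,q_0(v_0\cdot y)\,q_1(y_V)H(y)\big]\ne0.$$

Let $w$ be a coordinate direction that occurs in $H$. The Hermite recurrence gives $q_0q_1H=\delta_wg$ with $g\in\mathcal G$, once $D$ is large. Since $G(-a,-b)=-G(a,b)$, the displayed expectation equals $\frac12w^\top\Gamma g$.

For uniformity, restrict $\Gamma$ to $w\in\mathcal U\cap V^\perp$ and to polynomials in $(Uy,v_0\cdot y)$. The norm of this restriction depends only on $D$ and on an $(i-1)$-frame in $\mathbb R^k$. It is nondecreasing in $D$, and it is continuous in the frame by (4) in dimension $k+1$. At each frame it is positive for some $D$. The set of frames is compact, so one $D_0$ and one $\lambda_0$ serve for all of them. ∎

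### B.3 One Round of SGD

**Lemma B.2.** *Suppose $\lambda=\|\Gamma\|\ge\lambda_0$. Take $C_1=4/\lambda_0$ and $C_2$ large. With probability $1-o(1)$, the vector $v_i$ is within $o(1)$ of the span of the left singular vectors of $\Gamma$ with singular value at least $\lambda/2$. The bounds are uniform over frames.*

*Proof.* For the $t$-th pair, define the matrix $X_t$ by $w^\top X_tg=\Delta\delta_wg$, and put

$$Z_t=s_t(\ell_t-\sigma(b_t))X_t,\qquad B_t=\begin{pmatrix}0&Z_t\\Z_t^\top&0\end{pmatrix},\qquad B=\mathbb EB_t.$$

Then $\mathbb EZ_t=\Gamma$. By (2),

$$\mathbb E(w^\top Z_tg)^2\le\mathbb E(w^\top X_tg)^2\le2m|w|^2|g|^2. \tag{5}$$

*Step 1: second moments of the linearized iteration.* Let $\theta_t=(w_t,g_t)$ follow $\theta_{t+1}=(I+\eta B_t)\theta_t$, where $w_0$ is a uniform unit vector and $g_0=0$. The noise $(B_t-B)\theta_t$ is a martingale difference. By (5), its conditional variance is at most $2m|g_t|^2$ in each $w$-direction and at most $2m|w_t|^2$ in each $g$-direction.

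Let $P$ be the orthogonal projection onto the range of $B$. It is block diagonal, has rank at most $2k$, and satisfies $PB=BP=B$. Write $(w_t^\perp,g_t^\perp)=(I-P)\theta_t$. Put $\rho=d^{m/2-1}$ and $\iota=1/\log d$, so that $\eta=\iota/(d\rho)$. Define

$$A_t=\mathbb E|P\theta_t|^2,\qquad E_t=\mathbb E|w_t^\perp|^2+\rho^{-1}\mathbb E|g_t^\perp|^2.$$

Then $\mathbb E|w_t|^2\le A_t+E_t$ and $\mathbb E|g_t|^2\le\rho(A_t+E_t)$. There are at most $d$ directions for $w$ and at most $Cd^{m-1}=Cd\rho^2$ for $g$. Summing the variances gives

$$\begin{aligned}A_{t+1}&\le(1+\eta\lambda)^2A_t+C\eta\,(\iota/d)\,(A_t+E_t),\\ E_{t+1}&\le E_t+C\eta\iota\,(A_t+E_t).\end{aligned} \tag{6}$$

Let $\Lambda_t=(1+\eta\lambda)^t$. We have $A_0\le2k/d$ and $E_0\le1$. We show by induction that $A_t\le3k\Lambda_t^2/d$ for all $t\le T$.

Assume this up to time $t$. For large $d$ we have $C\iota\le\lambda$. Summing a geometric series in the second line of (6) gives

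$$E_j\le\Lambda_j+C\iota\Lambda_j^2/d\qquad(j\le t+1). \tag{7}$$

The martingale increments are orthogonal, so

$$\mathbb E\big|P\theta_{t+1}-(I+\eta B)^{t+1}P\theta_0\big|^2\le C\frac\iota d\Lambda_t^2\sum_{j\le t}\eta\Big(\frac1{\Lambda_j}+\frac1d\Big)\le C\frac\iota d\Lambda_t^2. \tag{8}$$

The last step uses $\eta T=O(\log d)$. Hence $A_{t+1}\le(2k+C\iota)\Lambda_{t+1}^2/d$, which closes the induction.

*Step 2: the direction of $w_T$.* The choice of $C_1$ gives $\Lambda_T\ge d^2$. Let $\lambda_j$ and $u_j$ be the nonzero singular values and the left singular vectors of $\Gamma$, with $\lambda_1=\lambda$. By (7), (8) and Markov's inequality,

$$w_T=\sum_j\frac{(1+\eta\lambda_j)^T+(1-\eta\lambda_j)^T}{2}\,(u_j\cdot w_0)\,u_j+o_{\mathbb P}\big(\Lambda_T/\sqrt d\big).$$

Each $\sqrt d\,u_j\cdot w_0$ converges in law to a standard normal. The terms with $\lambda_j<\lambda/2$ are therefore $o_{\mathbb P}(\Lambda_T/\sqrt d)$. The first term has norm at least $\Lambda_T|u_1\cdot w_0|/2$. This proves the claim for the linearized iteration.

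*Step 3: the actual iteration.* SGD starts at $\tilde\theta_0=\varsigma\theta_0$. It follows the same recursion with $\sigma(b_t)$ replaced by $\sigma(b_t+\tilde w_t^\top X_t\tilde g_t)$. This changes $B_t$ by at most $\|X_t\|^2|\tilde\theta_t|^2$ in norm.

Let $\Phi_{t,j}=(I+\eta B_{t-1})\cdots(I+\eta B_j)$. The inequalities (6) hold from any starting vector, and they show that $A+E$ grows by a factor of at most $1+C\eta$ per step. Thus $\mathbb E\|\Phi_{t,j}\|_F^2\le d^C$. By (5), also $\mathbb E\|X_t\|_F^2\le d^C$.

By Markov's inequality and a union bound, with probability $1-o(1)$ all $\|\Phi_{t,j}\|$ and $\|X_t\|$ are at most $K=d^{C'}$. Here $C'$ does not depend on $C_2$. As long as $|\tilde\theta_j|\le2K\varsigma$ for all $j<t$, variation of constants gives

$$|\tilde\theta_t-\varsigma\theta_t|\le\eta T\cdot K\cdot K^2(2K\varsigma)^3\le\varsigma/d,$$

provided $C_2$ is large. This in turn gives $|\tilde\theta_t|\le2K\varsigma$, so the bound holds for all $t\le T$. The error $\varsigma/d$ is negligible compared with $\varsigma\Lambda_T/\sqrt d$. ∎

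### B.4 Proof of Theorem 3.1

**Finding the directions.** The frame $(v_0)$ is within $o(1)$ of an exact frame. Suppose the same holds for $(v_0,\dots,v_{i-1})$, with $i\le k$. By (4) and Lemma B.1, $\|\Gamma\|\ge\lambda_0$.

Round $i$ uses fresh pairs. So Lemma B.2 puts $v_i$ within $o(1)$ of a vector $\Gamma g$ with $\|g\|_2\le2/\lambda_0$. By (4), this vector is within $o(1)$ of the range of $\bar\Gamma$. That range lies in $\mathcal U$ and is orthogonal to the exact frame. The extended frame is therefore again within $o(1)$ of an exact one.

After $k$ rounds, with probability $1-o(1)$, there is an orthogonal $R$ with $\|R-I\|=o(1)$ that takes $(v_0,\dots,v_k)$ to an exact frame. We condition on this event.

**Fitting the link.** Up to an additive constant, the last pass minimizes the convex function

$$\mathcal R(q)=\mathbb E\big[s\,\operatorname{KL}\big(p(a)\,\|\,\sigma(\Delta q)\big)\big].$$

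Fix $\varepsilon'>0$. There is a polynomial $q^*$ on $\mathbb R^k$ with

$$\mathbb E\operatorname{KL}\big(p(a)\,\|\,\sigma(q^*(Uy)-q^*(Uy'))\big)\le\varepsilon'.$$

Indeed, the loss is $1$-Lipschitz in the logit. For Bradley–Terry labels, approximate $f$ in $L^2$. For reward-model labels, approximate $Cf$, whose divergence tends to zero as $C\to\infty$ by dominated convergence. Choose $D\ge\max(D_0,\deg q^*)$.

The function $q^*(URy)$ is a polynomial in $z=(v_1\cdot y,\dots,v_k\cdot y)$ with the same degree and norm as $q^*$. Its risk is at most $\varepsilon'+o(1)$. The stochastic gradients have bounded second moment. The standard $O(T^{-1/2})$ bound for averaged SGD on a convex function thus gives $\mathbb E\mathcal R(\hat q)\le\varepsilon'+o(1)$ for the output $\hat q$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\big[s\,|p(a)-\sigma(\Delta\hat q)|\big]\le\sqrt{\varepsilon'}+o(1).$$

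**Passing to unselected pairs.** Define $\tilde a$ and $\tilde s$ using the reward $r(Ry)$ and the same $b$. By (3), $\mathbb E|s-\tilde s|+\mathbb E|p(a)-p(\tilde a)|=o(1)$.

Both $\tilde a$ and $\Delta\hat q$ are functions of $(z,z')$, which is independent of $b$. Given $(z,z')$, we have $\tilde s=1$ with probability at least $c_0=\mathbb P(h(|b|)<0)>0$. Therefore

$$\mathbb E\operatorname{Err}\le\sqrt{\varepsilon'}/c_0+o(1).$$

Take $\varepsilon'=(c_0\varepsilon/2)^2$. ∎

### B.5 Proof of Corollary 3.3

Let $|f_0|\le L$ and $z_0=v_0\cdot y$. Retain each response independently with probability

$$\exp\!\Big(\frac{z_0^2}{2}-2\Big(z_0+\frac{f_0}{\beta}\Big)^2-\frac{2L^2}{3\beta^2}\Big).$$

Maximizing over $z_0$ shows that this is at most $1$. Retain a pair when both of its responses are retained.

Given the coordinates orthogonal to $v_0$, a response is retained with the constant probability $\frac12e^{-2L^2/(3\beta^2)}$. Conditional on retention, $\tilde z_0=2(z_0+f_0/\beta)$ is standard normal and independent of those coordinates.

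Replace $z_0$ by $\tilde z_0$. The retained responses are now standard Gaussian, their rewards are unchanged, and $\hat r_0=(\beta/2)\tilde z_0$. So Theorem 3.1 applies. Neither its output nor the reward depends on the replaced coordinate, so the error is the same under the original distribution. ∎

## C Proofs of the Lower Bounds

### C.1 From Vanishing Moments to Hardness

For $o\in\{0,1\}^2$, let $F_o^W(y,y')$ be the conditional probability that $(\ell,s)=o$. It depends on the revealed coordinates and on $(Wy,Wy')$. Let $\bar F_o$ be its average over $(Wy,Wy')$, which is the corresponding null probability. A function has *order $j$* if its Hermite expansion in $(Wy,Wy')$ has no terms of degree $1,\dots,j-1$.

**Lemma C.1.** *If every $F_o^W$ has order $j$, the records are $j$-hard. Whatever the order, any algorithm needs $\Omega(d)$ records to reach a sufficiently small constant error.*

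*Proof.* Write $\tilde F_o^W=F_o^W-\bar F_o$. On Hermite terms of degree $l$, the correlation between two frames $W,W'$ is governed by the $l$-th tensor power of their overlap matrix. Conditionally on the revealed coordinates, this gives

$$\big|\mathbb E\,\tilde F_o^W\tilde F_o^{W'}\big|\le\|WW'^\top\|^j\operatorname{Var}(F_o^W)\le\|WW'^\top\|^j\bar F_o. \tag{9}$$

For independent uniform frames, $\mathbb P(\|WW'^\top\|>t)\le Ce^{-cdt^2}$. When $dt^2$ is large, there is therefore a family of $e^{c'dt^2}$ frames with pairwise overlaps at most $t$.

*Counting.* Let $\|\phi\|_2\le1$ and $t^j\le\gamma^2/2$. Suppose $N$ members of the family satisfy $|\langle\phi,\tilde F_o^W\rangle|>\gamma$. Sum these functions with the matching signs and apply Cauchy–Schwarz and (9). This gives $N^2\gamma^2\le N+N^2t^j$, so

$$N\le2/\gamma^2. \tag{10}$$

*A fixed predictor fits few frames.* Let $p^W=p(a)$, let $\bar p$ be its null average, and put $v=\|p^W-\bar p\|_2^2$.

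We claim that $v>0$. For both label models, $\mathbb E_{y'}p(r(y)-r(y'))$ determines $r(y)$ almost surely. If $v=0$, then $r$ would be a function of $y_V$, contradicting $\kappa<\infty$.

For any predictor $\hat p$ with values in $[0,1]$,

$$\mathbb E|\hat p-p^W|\ge\|\hat p-p^W\|_2^2\ge v-2|\langle\hat p-\bar p,\,p^W-\bar p\rangle|.$$

The function $p^W-\bar p$ is a sum of two of the $\tilde F_o^W$. If $t$ is below a small constant, (10) shows that $\hat p$ has error less than $\varepsilon_0=v/2$ for only $O(1)$ frames.

*Statistical queries.* Take $t=\log d/\sqrt d$, so that the family has superpolynomial size. Fix the randomness of the algorithm and answer each query with its null mean. By (10) with $\gamma=n_j^{-1/2}/4$, these answers are valid for all but polynomially many frames. The resulting output fits $O(1)$ frames. For a uniform member of the family, the algorithm thus fails with probability $1-o(1)$.

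*Low degree.* Let $L_W$ be the likelihood ratio of one record with respect to the null model. By (9), $|\langle L_W-1,L_{W'}-1\rangle|\le4\|WW'^\top\|^j$.

Project the likelihood ratio of $n\le n_j$ records, minus $1$, onto sums of functions of at most $\log^2d$ records. The squared norm of the projection is

$$\sum_{1\le l\le\log^2d}\binom nl\,\mathbb E\langle L_W-1,L_{W'}-1\rangle^l\le\sum_{l\ge1}\Big(4n\big(Cj\log^2d/d\big)^{j/2}\Big)^l=o(1).$$

Cauchy–Schwarz gives the low-degree claim.

*Arbitrary algorithms.* Every function has order $1$. Take $j=1$ and $t$ a small constant, so that the family has $e^{cd}$ members. Given the responses and its own randomness, an algorithm with $n$ records has at most $4^n$ possible outputs. Each fits $O(1)$ frames. Its success probability is therefore $O(4^ne^{-cd})$. ∎

### C.2 Proof of Theorem 3.4

Reveal a subspace $V$ with $\kappa(V)=\kappa$. Consider a Hermite product $H(Wy)H'(Wy')$ of total degree between $1$ and $\kappa-1$. One factor, say $H$, has degree in that range, so $\mathbb E[H\mid r(y),y_V,v_0\cdot y]=0$.

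Given $y'$, the function $F_o^W$ depends on $y$ only through $r(y)$ and $v_0\cdot y$. The coefficient of $HH'$ therefore vanishes. So $F_o^W$ has order $\kappa$, and Lemma C.1 gives both claims. ∎

### C.3 Proof of Theorem 4.1

Take $V=\{0\}$ and write $\xi=Uy$. Let $u(\xi)\in(0,1)$ be the distribution function of $|\xi|^2$ evaluated at $|\xi|^2$. Put $\chi=\operatorname{sgn}(\xi_1\cdots\xi_j)$, with $j=4$ in parts (b) and (c). We use two observations.

**Labels have order $j$.** Each link below changes sign when any one of $\xi_1,\dots,\xi_j$ does. Flipping $(\xi_i,\xi_i')$ then sends $a$ to $-a$.

Let $S$ be the conditional probability that $s=1$, which is even in $a$. Each $F_o^W$ is the product of $\frac12\pm(p(a)-\frac12)$ with $S$ or $1-S$. The term containing $p(a)-\frac12$ is odd under each of the $j$ flips, so all its Hermite terms have degree at least $j$. By Lemma C.1, it suffices to show that $S$ has order $j$.

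**A test for $\kappa\le2$.** Suppose some function $\mathcal T$ satisfies $\mathbb E[\mathcal T(f)(\xi\xi^\top-I)]=cI$ with $c\ne0$. Then $(w\cdot\xi)^2-1$ correlates with $\mathcal T(f)$ for every unit vector $w$, so $\kappa\le2$. This applies whenever $f$ determines $\mathbf 1\{u>1/2\}$.

**Part (a).** Choose a finitely supported law for a nonnegative integer $N$ such that two independent copies of $\pm N$, with uniform signs, differ with probability $\varrho$. Such a law exists by interpolating between the point mass at $0$ and the uniform law on a large set.

Let $k=j+1$, with one extra coordinate $\xi_0$. Lyapunov's convexity theorem allows an atomless finite-dimensional vector measure to be split into any prescribed proportions. Apply it to the Gaussian measure weighted by the Hermite polynomials of degrees $0,\dots,j-1$. This realizes $N$ as a function of $\xi_0$ whose level sets are orthogonal to the Hermite polynomials of degrees $1,\dots,j-1$. Set

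$$f=\chi\cdot\big(N(\xi_0)+u(\xi)/4\big).$$

Then $|f|$ determines $u$, so $\kappa\le2$.

We have $|a|>1/2$ exactly when $\chi N\ne\chi'N'$. This event has probability $\varrho$, so it is the flagged event. Any function of $\chi N$ has the form $\phi_1(N)+\chi\phi_2(N)$, and so has order $j$. The flag is a finite sum of products of such functions of the two responses. It therefore has order $j$ too.

If there is no flag, take $k=j$ and $f=\chi\min_i|\xi_i|$. This is obtained by iterating the map $(x,x')\mapsto(|x+x'|-|x-x'|)/2$, so it is a ReLU network with $O(j)$ units. By symmetry, integration by parts and homogeneity,

$$\mathbb E[\,|f|\,(\xi\xi^\top-I)]=j^{-1}\,\mathbb E|f|\cdot I.$$

Hence $\kappa\le2$.

**Part (b).** Let $k=4$. For $\vartheta\in[0,1]$, put

$$f_\vartheta=\chi\cdot\{u(\xi)+\vartheta\},$$

where the braces denote the fractional part. Each $f_\vartheta$ is uniform on $[-1,1]$ and determines $u$, so $\kappa\le2$.

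Since $f_\vartheta(-\xi)=f_\vartheta(\xi)$, the function $S=\varphi(|a|)$ is even in $\xi$ and in $\xi'$ separately. Its only possible terms of degree $1$, $2$ or $3$ thus have degree $2$ in one response and degree $0$ in the other. By symmetry it is enough to treat the first response.

Averaging $S$ over $\xi'$ gives $\bar\varphi(f_\vartheta(\xi))$, where $\bar\varphi(t)=\mathbb E\varphi(|t-r'|)$ is even and does not depend on $\vartheta$. This average is radial in $\xi$. Its only possible term of degree $2$ is therefore a multiple of $|\xi|^2-4$, with coefficient proportional to

$$c(\vartheta)=\int_0^1\bar\varphi(\{u+\vartheta\})\,(Q(u)-4)\,du.$$

Here $Q$ is the quantile function of $|\xi|^2$.

The function $c$ is continuous, because translation is continuous in $L^1$. Also $\int_0^1c=0$, because $\int_0^1Q=4$. So $c(\vartheta)=0$ for some $\vartheta$, and for this $\vartheta$ the function $S$ has order $4$.

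**Part (c).** Let $h\le L$ with $L>0$. Take $k=4$ and

$$f=2L\chi\cdot\big(1+\mathbf 1\{u>1/2\}\big).$$

Then $\kappa\le2$, and $f$ is uniform on $\{\pm2L,\pm4L\}$. Every nonzero margin exceeds the cutoff, so

$$S=1-\mathbf 1\{a=0\}\,\mathbf 1\{h(|b|)\ge0\}.$$

The margin $b$ depends only on revealed coordinates. As in part (b), $S$ is even in each of $\xi$ and $\xi'$. Averaging $\mathbf 1\{a=0\}$ over either response gives the constant $1/4$, so the terms of degree $2$ vanish. Hence $S$ has order $4$. ∎
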